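# INSTANCE-OPTIMAL GAP-FREE CLASSIFICATION TESTING WITH ARBITRARY ITEM BANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gap-free classification test certifies an examinee's side of a cutoff while controlling errors at every ability. Its optimal length is understood when identical items are in unlimited supply. We treat heterogeneous banks of $N$ items, each usable once, and compare a single test with the best adaptive test designed for the true ability. For every finite bank of monotone response curves, one test is within a factor 192 of this oracle at all abilities, provided the oracle's error level is reduced by a factor $O(\log^2N)$. For every finite two-parameter logistic (2PL) bank, an explicit rule attains the factor $1+\varepsilon$ over any bounded range of standardized gaps, against oracles of log-level $(1+\varepsilon)(\log(1/\alpha)+\log\log N)+O(1)$. Lower bounds for arbitrary adaptive policies show that the $\log\log N$ term is needed, and that without the range restriction no factor below 4 is possible as $\alpha\to0$.

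## 1 INTRODUCTION

A computerized classification test (CCT) chooses items one at a time and stops when it can declare a pass or a fail. Its items come from a finite bank and differ in quality. An item cannot usefully be shown twice, and which items are best depends on the ability being classified.

Anonymous (2027) constructed CCTs that need no indifference region and are valid under every predictable item policy. The main theorem of that paper, Theorem 4.2, assumes unlimited clones of one cutoff-centered 2PL item. At standardized gap $0<|\lambda|\le1$ it gives

$$\mathbb E_\theta\tau\le\frac{16}{\lambda^2}\Big[\log\frac1\alpha+2\log\Big(2+\log_2\frac1{|\lambda|}\Big)+O(1)\Big].\tag{1}$$

For heterogeneous banks, the paper gives an information lower bound and a tail bound that presupposes an informative policy. It leaves open sharp finite-bank bounds and an extension of the lower bound of Farrell (1964) to adaptive item selection.

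We remove the ideal experiment by designing item selection and stopping together. The results are:

- a test within a universal constant of the known-ability oracle on every finite monotone bank, with no bounds on item parameters (Theorem 3.2);
- an explicit rule whose mean length is bounded through the bank's sorted item information, which improves both leading coefficients of (1) as a special case (Proposition 4.2 and Corollary 4.3);
- our main theorem, a $(1+\varepsilon)$ oracle inequality for every finite 2PL bank (Theorem 4.4); and
- lower bounds for all adaptive policies, including Farrell's bound with its constant and a factor-4 obstruction (Section 5).

The nearest results concern observations that can be repeated. Orabona (2026) obtains the sharp sum of confidence and iterated-logarithm costs for one bounded i.i.d. stream, so the improved constants in the ideal experiment are not themselves new. Chernoff (1959), Bartroff et al. (2008) and Bassamboo et al. (2020) give asymptotically optimal designs under repeatability or limiting-frequency conditions. Our guarantees are nonasymptotic, allow each item once, and have constants that do not depend on the bank. Appendix A compares these works and credits the techniques we borrow.

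All statements assume known response curves. The additive constants in Section 4 are large, and in its own setting (1) is numerically smaller at moderate gaps and levels. We report no experiments.

## 2 Problem Setup

A bank $\mathcal J$ contains $N\in\{2,3,\dots,\infty\}$ items. Item $j$ has a known, continuous, nondecreasing response curve $p_j:\mathbb R\to(0,1)$. An infinite bank is assumed to have finitely many distinct curves. A 2PL bank has $p_j(\theta)=\sigma(a_j(\theta-b_j))$, where $a_j>0$ and $\sigma$ is the logistic function.

Under $P_\theta$, the responses $Y_j\sim\mathrm{Bern}(p_j(\theta))$ are independent. We regard them as drawn in advance and revealed on administration, so each item supplies one response. A policy selects items using earlier responses and an independent random seed.

Let $\theta_c$ be the cutoff and write $P_c=P_{\theta_c}$. After $\tau\ge1$ items, a test certifies $D=H_0$ (fail) or $D=H_1$ (pass). Abstention is recorded as $\tau=\infty$. The test is *valid* if

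$$\sup_{\theta\ge\theta_c}P_\theta(D=H_0)\le\alpha_0,\qquad \sup_{\theta\le\theta_c}P_\theta(D=H_1)\le\alpha_1.\tag{2}$$

Its *length* is $\tau\wedge N$, so abstention costs the whole bank. Put $\bar\alpha=\alpha_0+\alpha_1<1$, $\ell_\beta=\log(1/\alpha_\beta)$ and $\mathrm{LL}(x)=\log\log(e+x)$. In a bound at $\theta\ne\theta_c$, the index $\beta$ is the correct side.

Our benchmark is

$$\mathrm{OPT}_\theta(h)=\inf\big\{\mathbb E_\theta(T\wedge N):\ P_c(T<\infty)\le e^{-h}\big\}.\tag{3}$$

The infimum is over all adaptive policies and stopping times $T\ge1$, which may be tailored to $\theta$. Every valid test has mean length at least $\mathrm{OPT}_\theta(\log(1/\bar\alpha))$.

Let $K_j(\theta)=\mathrm{kl}(p_j(\theta),p_j(\theta_c))$, where $\mathrm{kl}$ is Bernoulli relative entropy. As in Anonymous (2027), let $C_\theta(n)$ be the sum of the $n$ largest values $K_j(\theta)$, interpolated linearly. This function is nondecreasing and concave in $n$. Write $K^\star(\theta)=C_\theta(1)$.

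Reflecting ability about the cutoff and replacing $Y_j$ by $1-Y_j$ exchanges the two sides. We therefore give definitions and proofs for the upper side.

## 3 A doubling CCT for every monotone bank

Let $N<\infty$. Our first rule doubles an item budget. At each budget it aims at the lowest ability that it can probably certify, because a plan that works at one ability also works at higher ones.

Fix a reference $\vartheta\ge\theta_c$ and a number $c>0$. For a set $U$ of unused items and $x>0$, define the Bayes risk

$$W_n(U,x)=\min\{cP_c(B)+xP_\vartheta(B^c)\}.\tag{4}$$

The minimum is over policies using at most $n$ items of $U$ and events $B$ determined by their responses. Randomization does not lower it. Let $\Lambda_j$ be the likelihood ratio of $\vartheta$ to $\theta_c$ for item $j$. Backward induction gives

$$W_0(U,x)=W_n(\varnothing,x)=\min(x,c),\qquad W_n(U,x)=\min_{j\in U}\mathbb E_cW_{n-1}(U\setminus\{j\},x\Lambda_j).\tag{5}$$

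Put $k_N=\lceil\log_2N\rceil$ and $\alpha'=\alpha_1/k_N^2$. For $0\le k<k_N$ and $y\in\{2^{-1},\dots,2^{-k_N}\}$, *plan* $(k,y)$ uses $c=y/\alpha'$ and the smallest $\vartheta\ge\theta_c$ for which $W_{2^k}(\mathcal J,1)\le y$. The risk is continuous in $\vartheta$, so this value exists unless no reference qualifies. In that case the plan is omitted.

Let $U_t$ be the unused set after $t$ items, and let $L_t$ be the plan's likelihood ratio on all $t$ responses.

**Algorithm 1: Doubling CCT.** For $k=0,\dots,k_N-1$, run the following round for each side.

1. Call a stage-$k$ plan *eligible* if $W_{2^k}(U_t,L_t)\le L_t/4$. If none is eligible, end the round.
2. Select the eligible plan whose reference is nearest the cutoff. Administer $2^k$ further items according to (5), or all remaining items if there are fewer.
3. If its likelihood ratio is now at least $c$, certify this side and stop.

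Abstain if no round certifies.

**Proposition 3.1 (Validity).** *Algorithm 1 satisfies (2).*

**Theorem 3.2 (Universal oracle inequality).** *For every finite bank and every $\theta\ne\theta_c$, Algorithm 1 satisfies*

$$\mathbb E_\theta(\tau\wedge N)\le192\,\mathrm{OPT}_\theta\big(\ell_\beta+\log(2k_N^2)\big).$$

**Proof idea and interpretation.** Earlier rounds may consume items that a later plan needs. Their responses remain available, however, and the plan's risk stays a supermartingale. Thus the probability $s_k$ of surviving stage $k$ is at most $s_{k-1}/4$ plus a multiple of the oracle's tail probability, up to a negligible term. This contraction outweighs the doubling of costs. Appendix B.1 gives the details.

The rule solves dynamic programs over subsets of the bank, and we do not claim that it is computationally efficient. It also pays in full for budgets that prove too small. The next construction addresses both losses.

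## 4 An improved screened CCT

We now let budgets grow slowly and screen each one with a small random pilot. Fix $b>0$ and $\varepsilon\le1/100$, with $1/\varepsilon$ an integer. Set

$$v=b+\big(2+\log\tfrac1\varepsilon\big)^2,\qquad R=9v\varepsilon^{-4}\log\tfrac1\varepsilon,\qquad \mathcal H_\beta(n)=(1+7\varepsilon)\big(\ell_\beta+\mathrm{LL}(n)\big)+2R.$$

For $\vartheta\ge\theta_c$, define a tempered reference probability and its score:

$$r_j=\min\{(1-\varepsilon)p_j(\vartheta)+\varepsilon p_j(\theta_c),\ e^bp_j(\theta_c)\},$$

$$X_j=Y_j\log\frac{r_j}{p_j(\theta_c)}+(1-Y_j)\log\frac{1-r_j}{1-p_j(\theta_c)}.$$

Let $\kappa_j(\vartheta)=\mathbb E_\vartheta X_j$, and let $\Gamma_\vartheta(n)$ be the maximum of $\sum_{j\in S}\kappa_j(\vartheta)$ over $|S|\le n$. It is continuous in $\vartheta$ and vanishes at $\theta_c$.

Stage $k\ge0$ has budget $x_k=(1+\varepsilon)^k$ and base target

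$$h_k=\frac{\ell_1+(1+\varepsilon)\log(k+2)+\log(2/\varepsilon)}{1-4\varepsilon}+R.$$

For $i\ge0$, *plan* $(k,i)$ has target $h=2^ih_k$. Its reference is the smallest $\vartheta\ge\theta_c$ with $\Gamma_\vartheta(\lfloor x_k\rfloor)\ge h$, and its item set $S$ attains that maximum. By continuity, $\sum_{j\in S}\kappa_j=h$. Plans with no such reference are omitted, leaving finitely many per stage. Each plan is found by sorting and a one-dimensional search.

If $A$ is the set of items administered so far, a plan's *score* and *forecast* are

$$Z_A=\sum_{j\in S\cap A}X_j,\qquad F_A=Z_A+\sum_{j\in S\setminus A}\kappa_j.$$

**Algorithm 2: Screened CCT.** For $k=0,1,\dots$, run the following round for each side. Here $A$ is the administered set at the start of the round.

1. Among the stage-$k$ plans with $F_A\ge(1-\varepsilon)h$, select the one with smallest $i$. If there is none, end the round.
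2. If $Z_A\ge(1-4\varepsilon)h$, certify this side and stop.
3. Put each item of $S\setminus A$ into a pilot $Q$ independently with probability $\varepsilon^2$. Administer $Q$ and compute $\widehat Z=Z_A+\varepsilon^{-2}\sum_{j\in Q}X_j$.
4. If $\widehat Z<(1-2\varepsilon)h$, end the round. Otherwise administer the rest of $S$, and certify and stop if $Z_S\ge(1-4\varepsilon)h$.

Abstain after the first stage with $x_k\ge N$.

**Proposition 4.1 (Validity).** *Algorithm 2 satisfies (2) for every bank.*

Call $\theta$ *$b$-regular* if no single response has a likelihood ratio above $e^b$ for $\theta$ against $\theta_c$. In a 2PL bank it suffices that $\max_ja_j|\theta-\theta_c|\le b$.

**Proposition 4.2 (Explicit stopping bounds).** *Let $\theta\neq\theta_c$ be $b$-regular in a finite or infinite bank. Algorithm 2 has the following properties.*

*(i) If $C_\theta(n)\ge\mathcal H_\beta(n)$ for an integer $n\le N$, there is an event $G$ with $P_\theta(G)\ge1-3\varepsilon^3$ and $\mathbb E_\theta[\tau\mathbf 1_G]\le(1+6\varepsilon)n$.*

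*(ii) Put $\phi(n)=1$ if $C_\theta(n)<\mathcal H_\beta(n)$, and $\phi(n)=\exp(-\varepsilon^2C_\theta(n)/(7v))$ otherwise. Then*

$$\mathbb E_\theta(\tau\wedge N)\le(1+6\varepsilon)\sum_{0\le n<N}\phi(n).\tag{6}$$

The rule therefore stops roughly when the best items for the unknown $\theta$ would have supplied information $\mathcal H_\beta(n)$. For comparison with (1), we evaluate (6) when items have clones.

**Corollary 4.3 (Unlimited clones).** *If every curve has infinitely many copies, $\theta$ is $b$-regular and $K^\star(\theta)>0$, then*

$$\mathbb E_\theta\tau\le\frac{(1+16\varepsilon)\big[\ell_\beta+\mathrm{LL}(1/K^\star(\theta))\big]+3R}{K^\star(\theta)}.$$

For one centered item, every ability is 1-regular and $K^\star\sim\lambda^2/8$ as $\lambda\to0$. In this limit, the coefficients 16 and 32 of the confidence and iterated-logarithm terms in (1) both become $8(1+16\varepsilon)$.

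When a bank's information levels off, rare long tests can dominate the mean, and (6) need not match the oracle. For finite 2PL banks we correct this with a slow auxiliary test. Let $\bar h_\beta$ be $\mathcal H_\beta(N)$ computed at level $\alpha_\beta/2$.

The *guard* numbers and administers the items in decreasing order of cutoff information $I_j=a_j^2p_j(\theta_c)(1-p_j(\theta_c))$. At each power of two $m<N$, it finds $\vartheta_m>\theta_c$ with $\sum_{j\le m}K_j(\vartheta_m)=(1-\varepsilon)\bar h_1$, if one exists. It certifies $H_1$ if

$$\sum_{j\le m}a_jY_j\ge\sum_{j\le m}a_jp_j(\vartheta_m).\tag{7}$$

It applies the reflected check for $H_0$.

**Algorithm 3: Guarded CCT.** Run Algorithm 2 at levels $\alpha_0/2$ and $\alpha_1/2$. After every $1/\varepsilon$ of its item requests, grant the guard one request. If one procedure abstains, the other continues alone. Each procedure sees only the items it requests, and a repeated request receives the recorded response. Return the first certified decision.

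**Theorem 4.4 (Validity and instance-optimal mean length).** *Let $\varepsilon\le\min(1/100,e^{-2b}/2)$. On every finite 2PL bank, Algorithm 3 satisfies (2). For every $\theta\ne\theta_c$ with $\max_ja_j|\theta-\theta_c|\le b$,*

$$\mathbb E_\theta(\tau\wedge N)\le(1+15\varepsilon)\,\mathrm{OPT}_\theta\Big((1+9\varepsilon)\big(\ell_\beta+\mathrm{LL}(N)\big)+3R\Big).\tag{8}$$

There is no assumption on difficulties, no lower bound on discriminations, and no growth condition on information. Fix $b$, take equal levels with $\ell=\ell_0=\ell_1$, and let $\ell+\mathrm{LL}(N)\to\infty$. Choosing $\varepsilon\to0$ slowly gives, uniformly over banks and over the stated abilities,

$$\mathrm{OPT}_\theta(\ell-\log2)\le\mathbb E_\theta(\tau\wedge N)\le(1+o(1))\,\mathrm{OPT}_\theta\big((1+o(1))(\ell+\mathrm{LL}(N))\big).$$

**Proof idea and interpretation.** Pilots reject inadequate budgets at a total relative cost of $O(\varepsilon)$, which controls the typical length. The guard controls the tail. It is slower than the oracle by a constant factor, but the slack in error level reduces its survival probability by a much larger factor at every relevant horizon. Appendices B.2–B.4 contain the proofs.

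## 5 Lower bounds for adaptive item selection

Theorem 4.4 adjusts the oracle's level and restricts the standardized gap. We show that neither qualification can be dropped. Fix any valid test and put $q=P_c(\tau=\infty)\ge1-\bar\alpha$.

**Theorem 5.1 (Multiscale information bound).** *Let $\gamma>0$. Suppose abilities $\theta_1,\dots,\theta_m$ and integers $0\le n_0<\dots<n_m<N$ satisfy $C_{\theta_i}(n_{i-1})\le2\gamma^2$ and $\mathbb E_{\theta_i}(\tau\wedge N)\le\gamma n_i$ for every $i$. Then*

$$\max_iC_{\theta_i}\big(\mathbb E_{\theta_i}(\tau\wedge N)\big)\ge(q-2\gamma)\log(m/\bar\alpha)-\log2.$$

**Corollary 5.2 (Iterated-logarithm cost).**

*(i) Fix an integer $A\ge2$ and $c_0>0$. Consider finite banks with $C_{\theta^*}(1)\ge c_0$ for some $\theta^*>\theta_c$, and $C_\theta(An)\ge2C_\theta(n)$ for all $\theta\in(\theta_c,\theta^*]$ and integers $n\le N/A$. As $N\to\infty$ with $\bar\alpha\ge1/N$,*

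$$\sup_{\theta_c<\theta\le\theta^*}C_\theta\big(\mathbb E_\theta(\tau\wedge N)\big)\ge(q-o(1))\Big(\log\frac1{\bar\alpha}+\log\log N\Big).$$

*(ii) If every curve has infinitely many copies and $K^\star(\theta)>0$ for $\theta>\theta_c$, then*

$$\limsup_{\theta\downarrow\theta_c}\frac{K^\star(\theta)\,\mathbb E_\theta\tau}{\mathrm{LL}(1/K^\star(\theta))}\ge q.$$

For 2PL items, $K^\star\sim(\theta-\theta_c)^2\max_jI_j/2$. Part (ii) is therefore the extension of Farrell's constant to adaptive selection asked for by Anonymous (2027).

Part (i) applies to $N$ centered clones. There, Wald's identity for the one-sided likelihood-ratio test gives $\mathrm{OPT}_\theta(h)\le(h+1)/K^\star(\theta)$. A guarantee $\mathbb E_\theta(\tau\wedge N)\le c\,\mathrm{OPT}_\theta(h)$ on a fixed neighborhood of the cutoff thus requires

$$c(h+1)\ge(1-\bar\alpha-o(1))\big(\log(1/\bar\alpha)+\log\log N\big).$$

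For small equal levels, the leading coefficients in (8) cannot be reduced.

**Theorem 5.3 (Obstruction from nearly conclusive responses).** *For all $\alpha_0,\alpha_1$ and $\gamma>0$ there is an $N$ with the following property. For every $h>0$, there is a 2PL bank of size $N$ on which every valid test satisfies, at some $\theta>\theta_c$,*

$$\mathbb E_\theta(\tau\wedge N)\ge\big(4(1-\bar\alpha)-\gamma\big)\,\mathrm{OPT}_\theta(h).$$

Since $h$ is arbitrary, no adjustment of the oracle's level removes this factor.

## 6 Conclusion

Efficient gap-free classification does not require an ideal bank. After an iterated-logarithm adjustment of the log-level, ignorance of the ability costs a universal constant factor on every finite monotone bank. It costs only $1+\varepsilon$ on 2PL banks with bounded standardized gaps. The best universal factor lies between 4 and 192 and remains undetermined. Other open questions are whether an efficient rule attains a universal factor, and how far the remainder $R$ can be reduced.

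## A Related work

### A.1 Adaptive testing and sequential design

Sequential design usually lets the experimenter repeat an action indefinitely (Chernoff, 1959; Naghshvar & Javidi, 2013; Sandoval et al., 2026). This also holds for the adaptive-questioning results of Bassamboo et al. (2020) and Kim et al. (2025). Bartroff et al. (2008) analyze mastery tests with an indifference region under limiting item-frequency conditions. Balsubramani (2026) includes a use-once policy in an empirical comparison. We know of no earlier oracle inequality that holds uniformly over use-once banks.

### A.2 Power-one tests

For i.i.d. observations, the iterated-logarithm cost originates with Farrell (1964). Agrawal et al. (2026) extend its order to general composite hypotheses, and Orabona (2026) identifies the sharp joint cost for bounded means. Theorem 5.1 adapts the device of charging separated scales to disjoint time windows, used by Chen & Li (2015) and Chen et al. (2017).

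### A.3 Borrowed techniques

Spending error across geometric epochs is standard (Howard et al., 2021). Negligible preliminary samples appear in Kiefer & Sacks (1963), and successive guesses of an instance's complexity in Chen et al. (2017). Our survival recursions follow a pattern from minimum-latency covering (Im et al., 2016). The guard's item order is a standard CCT choice (Eggen, 1999), and its analysis uses the tilting method of Shannon et al. (1967). The constant 4 has an analogue in min-sum set cover (Feige et al., 2004), though we use no result from that problem.

## B Proofs

**Roadmap.** Appendix B.1 treats the doubling rule. Appendices B.2 and B.3 analyze one screened round and then sum over rounds. Appendix B.4 proves the main theorem, and Appendices B.5 and B.6 prove the lower bounds.

We use three standard facts.

*Ville's inequality* (Ville, 1939). A nonnegative supermartingale with initial value $M_0$ reaches $x$ with probability at most $M_0/x$.

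*Bernstein's inequality* (Boucheron et al., 2013). If $|X-\mathbb EX|\le M$ and $|s|<3/M$, then

$$\log\mathbb Ee^{s(X-\mathbb EX)}\le\frac{s^2\operatorname{Var}X}{2(1-|s|M/3)}.$$

For an independent sum of such variables with total variance at most $V$, taking $|s|=x/(V+Mx/3)$ bounds the probability of each one-sided deviation of size $x$ by $\exp(-x^2/(2V+2Mx/3))$.

*Change of measure* (Kaufmann et al., 2016). For a bounded stopping time $T$ and an event $B$ determined by time $T$,

$$\mathbb E_\theta\sum_{t\le T}K_{j_t}(\theta)\ge\mathrm{kl}(P_\theta(B),P_c(B)).$$

### B.1 Validity and mean length of the doubling rule

**Lemma B.1 (Risk supermartingales).** *Fix a plan $(k,y)$. Let $d_t$ be $2^k$ minus the number of items this plan has itself administered by time $t$. Put $M_t=W_{d_t}(U_t,L_t)$. Then $M_t$ is a supermartingale for $\theta\le\theta_c$, and $M_t/L_t$ is a supermartingale for $\theta\ge\vartheta$.*

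*Proof.* Take a policy and event attaining (4), and any $j\in U$. Once $Y_j$ is known, that policy can be simulated with at most $n$ items of $U\setminus\{j\}$. Hence

$$\mathbb E_cW_n(U\setminus\{j\},x\Lambda_j)\le\mathbb E_c\big[cP_c(B\mid Y_j)+x\Lambda_jP_\vartheta(B^c\mid Y_j)\big]=W_n(U,x).$$

This covers items chosen by other plans, and (5) covers the plan's own items. Thus $M_t$ is a $P_c$-supermartingale. By change of measure, $M_t/L_t$ is a $P_\vartheta$-supermartingale.

By (4), $W_n(U,x)$ is nondecreasing in $x$ and $W_n(U,x)/x$ is nonincreasing. Also $\Lambda_j$ is nondecreasing in $Y_j$. The next value of $M$ is therefore nondecreasing in the next response, and the next value of $M/L$ is nonincreasing. Monotonicity of $p_j$ extends the two inequalities to the stated half-lines. □

*Proof of Proposition 3.1.* When a plan finishes its items, $M_t=\min(L_t,c)$. Certification thus requires $M_t=c$. Since $M_0\le y$, Ville's inequality bounds its probability by $y/c=\alpha'$ for $\theta\le\theta_c$. There are at most $k_N^2$ plans on each side. □

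*Proof of Theorem 3.2.* Fix $\theta>\theta_c$ and a competitor with $P_c(T<\infty)\le\alpha'/2$. Put $f_k=P_\theta(T>2^k)$. Let $s_k$ be the probability that Algorithm 1 has not certified by the end of stage $k$, with $s_{-1}=1$.

Suppose $f_k\le1/4$, and take the smallest grid value $y\ge2f_k$. Then $y\le4f_k+2^{-k_N}$. At reference $\theta$, the event $\{T\le2^k\}$ has risk at most $c\alpha'/2+f_k\le y$. So plan $(k,y)$ exists and its reference is at most $\theta$. By Lemma B.1 and Ville's inequality, the probability that its round is reached while it is ineligible is at most $4y$.

If it is eligible, the selected plan also has reference at most $\theta$. That plan starts with $M/L\le1/4$, and it fails only by ending with $M/L=1$. Its conditional failure probability is thus at most $1/4$. Consequently,

$$s_k\le\tfrac14s_{k-1}+\tfrac34\cdot4y\le\tfrac14s_{k-1}+12f_k+3\cdot2^{-k_N}.$$

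The final bound is trivial when $f_k>1/4$.

Let $\Sigma=\sum_{k<k_N}2^ks_k$ and $F=\sum_{k<k_N}2^kf_k$. Summation gives $\Sigma\le(1+2\Sigma)/4+12F+3$, so $\Sigma\le13/2+24F$. Summing the geometric series pathwise gives $F\le2(\mathbb E_\theta(T\wedge N)-1)$.

Charge $2^{k+1}$ whenever stage $k$ is reached. This covers all administered items. It also covers abstention, because the charges then total $2^{k_N+1}-2\ge N$. Therefore

$$\mathbb E_\theta(\tau\wedge N)\le2+4\Sigma\le28+96F\le192\,\mathbb E_\theta(T\wedge N).$$

Take the infimum over competitors. □

### B.2 Tempered scores and a single screened round

**Lemma B.2 (Score bounds).** *The score $X_j$ is nondecreasing in $Y_j$, lies in $[\log\varepsilon,b]$, and satisfies $\mathbb E_ce^{X_j}=1$. For $\theta\in[\theta_c,\vartheta]$, we have $\mathbb E_\theta X_j^2\le v\kappa_j(\vartheta)$. If $\vartheta$ is $b$-regular, then $\kappa_j(\vartheta)\ge(1-\varepsilon)K_j(\vartheta)$.*

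*Proof.* Drop the index, and write $p=p_j(\vartheta)$ and $p_c=p_j(\theta_c)$. The first claims follow from $p_c\le r\le e^bp_c$ and $1-r\ge\varepsilon(1-p_c)$. Under regularity, $e^X=(1-\varepsilon)\Lambda+\varepsilon\ge\Lambda^{1-\varepsilon}$, which gives the last claim.

For the second moment, put $g(x)=xe^x-e^x+1$, so that $\mathbb E_cg(X)=\mathrm{kl}(r,p_c)$. For $x\ge0$, the inequalities $e^{-x}\ge(2-x)/(2+x)$ and $e^x\ge1+x+x^2/2$ give

$$e^{-x}g(x)\ge\frac{x^2}{2+x},\qquad g(-x)\ge\frac{x^2}{2+2x+x^2}.$$

Hence $X^2\max(1,e^X)\le vg(X)$.

A Bernoulli law with mean in $[p_c,r]$ has density at most $\max(1,e^X)$ relative to the cutoff law. Under it, the second moment of $X$ is at most $v\,\mathrm{kl}(r,p_c)$. Raising the mean from $r$ to any value up to $p$ adds at most

$$(p-r)X(1)^2\le b(p-r)(X(1)-X(0)).$$

Since $\kappa=\mathrm{kl}(r,p_c)+(p-r)(X(1)-X(0))$, the claim follows. □

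*Proof of Proposition 4.1.* Each plan's reference and item set are deterministic. By Lemma B.2, $e^{Z_A}$ is a supermartingale as items are revealed, for every $\theta\le\theta_c$. The plan's threshold satisfies $(1-4\varepsilon)2^ih_k\ge(1-4\varepsilon)h_k+i$. Ville's inequality and a union bound give total error at most

$$\frac{\alpha_1\varepsilon}2\sum_{k\ge0}(k+2)^{-1-\varepsilon}\sum_{i\ge0}e^{-i}\le\alpha_1.\qquad\square$$

**Lemma B.3 (One round).** *Condition on the history at the start of a round that selects a plan with reference $\vartheta$.*

*(a) For every $\theta\in\mathbb R$, the probability that the round administers the rest of $S$ in step 4 and does not certify is at most $\varepsilon^3$.*

*(b) For $\theta\ge\vartheta$, the round certifies with probability at least $1-2\varepsilon^3$.*

*Proof.* We may assume $Z_A<(1-4\varepsilon)h$, since otherwise the round certifies at once. Given the history, the unused responses keep their independent laws. The variables $\widehat Z$ and $Z_S$ have a common conditional mean $\mu(\theta)$, and both are nondecreasing in the responses.

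For $\theta\in[\theta_c,\vartheta]$, Lemma B.2 lets us apply Bernstein's inequality to either variable with $V=vh/\varepsilon^2$ and $M=v/\varepsilon^2$. Each one-sided deviation of size $\varepsilon h$ has probability at most

$$\exp(-\varepsilon^4h/(3v))\le\varepsilon^3,$$

because $h\ge R$. We distinguish three cases.

- Let $\theta\in[\theta_c,\vartheta]$. If $\mu(\theta)\le(1-3\varepsilon)h$, the pilot is passed with probability at most $\varepsilon^3$. Otherwise $Z_S<(1-4\varepsilon)h$ has probability at most $\varepsilon^3$.
- Let $\theta<\theta_c$. Jensen's inequality gives $\mathbb E_cX_j\le0$, so $\mu(\theta_c)\le Z_A$. The pilot is passed with probability at most $\varepsilon^3$ at $\theta_c$, and hence at $\theta$.
- Let $\theta\ge\vartheta$. We have $\mu(\vartheta)=F_A\ge(1-\varepsilon)h$. Each of the two comparisons in step 4 fails with probability at most $\varepsilon^3$ at $\vartheta$, and hence at $\theta$.

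Together these prove (a), and the last case proves (b). □

**Lemma B.4 (Stable forecasts).** *For a plan with reference $\vartheta\le\theta$ and target $h$,*

$$P_\theta\big(F_A<(1-\varepsilon)h\text{ at some time}\big)\le\exp(-\varepsilon^2h/(3v)).$$

*Proof.* We have $F_A-h=\sum_{j\in S\cap A}(X_j-\kappa_j)$. For $0<s<3/v$, put $\psi=s^2v/(2(1-sv/3))$. Monotonicity, Lemma B.2 and Bernstein's bound give

$$\mathbb E_\theta e^{-s(X_j-\kappa_j)}\le\mathbb E_\vartheta e^{-s(X_j-\kappa_j)}\le e^{\psi\kappa_j}.$$

Thus $\exp\big(-s(F_A-h)-\psi\sum_{j\in S\cap A}\kappa_j\big)$ is a supermartingale under any predictable item order. The sum in it is at most $h$. Ville's inequality bounds the probability by $\exp(-s\varepsilon h+\psi h)$. Take $s=\varepsilon/(v(1+\varepsilon/3))$. □

### B.3 Stopping bounds for the screened rule

*Proof of Proposition 4.2.* Let $J$ be the certifying stage, with $J=\infty$ if there is none. Put $s_k=P_\theta(J>k)$ and $s_{-1}=1$.

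**Overhead.** Count as overhead all pilot items and all step-4 items of rounds that do not certify. By Lemma B.3(a), stage $k$ has conditional expected overhead at most $2(\varepsilon^2+\varepsilon^3)x_k\le3\varepsilon^2x_k$. For deterministic $K$, the overhead $O_K$ through stage $J\wedge K$ therefore satisfies

$$\mathbb E_\theta O_K\le3\varepsilon^2\,\mathbb E_\theta\sum_{k\le J\wedge K}x_k\le4\varepsilon\,\mathbb E_\theta x_{J\wedge K}.\tag{9}$$

On $\{J\le K\}$ we have $\tau\le O_K+x_J$.

**Survival recursion.** Let $n\le N$ be an integer with $n\le x_k$ and $x_{k-1}<n+1$, where $k$ is a stage of the algorithm. We claim that

$$s_k\le2\varepsilon^3s_{k-1}+\phi(n).\tag{10}$$

Only the case $C_\theta(n)\ge\mathcal H_1(n)$ needs proof. The condition on $k$ gives $k+2\le(3/\varepsilon)\log(e+n)$. Since $(1+\varepsilon)/((1-4\varepsilon)(1-\varepsilon))\le1+7\varepsilon$, it follows that $h_k\le(1-\varepsilon)\mathcal H_1(n)$. Lemma B.2 now yields

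$$\Gamma_\theta(\lfloor x_k\rfloor)\ge(1-\varepsilon)C_\theta(n)\ge h_k.$$

Take the largest $i$ with $2^ih_k\le\Gamma_\theta(\lfloor x_k\rfloor)$. Plans $(k,0),\dots,(k,i)$ exist and have references at most $\theta$. The last has target at least $(1-\varepsilon)C_\theta(n)/2$. By Lemma B.4, its forecast is too low with probability at most $\phi(n)$. Otherwise one of these plans is selected, and Lemma B.3(b) applies. This proves (10).

**Part (i).** Let $K$ be the first index with $x_K\ge n$, and put $G=\{J\le K\}$. Since $C_\theta(n)\ge2R$, we have $\phi(n)\le\varepsilon^3$. Thus (10) gives $P_\theta(G^c)\le3\varepsilon^3$. By (9),

$$\mathbb E_\theta[\tau\mathbf 1_G]\le(1+4\varepsilon)x_K\le(1+6\varepsilon)n.$$

**Part (ii).** First let $N<\infty$, and let $K$ be the first index with $x_K\ge N$. Then $\tau\wedge N\le O_K+x_{J\wedge K}$, and

$$\mathbb E_\theta x_{J\wedge K}=1+\varepsilon\Sigma,\qquad\Sigma=\sum_{k<K}x_ks_k.$$

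For $k\ge1$, inequality (10) holds with $n=\lfloor t\rfloor$ for every $t\in(x_{k-1},x_k]$. This interval has length $\varepsilon x_k/(1+\varepsilon)$. Average (10) over it, sum over $1\le k<K$, and use $s_0\le1$. The result is

$$\varepsilon\Sigma\le\varepsilon+3\varepsilon^4\Sigma+(1+\varepsilon)\int_1^N\phi(\lfloor t\rfloor)\,dt.$$

Since $\phi(0)=1$, we obtain

$$(1-3\varepsilon^3)(1+\varepsilon\Sigma)\le(1+\varepsilon)\sum_{0\le n<N}\phi(n).$$

Now (9) and $(1+4\varepsilon)(1+\varepsilon)/(1-3\varepsilon^3)\le1+6\varepsilon$ prove (6). For $N=\infty$, apply the same estimates at each finite $K$ and use monotone convergence. □

*Proof of Corollary 4.3.* For $y\ge1$ we have $\log(e+xy)\le y\log(e+x)$. Hence $\mathrm{LL}(xy)\le\mathrm{LL}(x)+\varepsilon y+\log(1/\varepsilon)$ for all $x,y\ge0$. Taking $x=1/K^\star$ and $y=nK^\star=C_\theta(n)$ gives

$$\mathcal H_\beta(n)\le\mathcal H_\beta(1/K^\star)+2\varepsilon y+R/2.$$

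Thus $C_\theta(n)\ge\mathcal H_\beta(n)$ whenever $y\ge y_0:=(\mathcal H_\beta(1/K^\star)+R/2)/(1-2\varepsilon)$. Summing the geometric tail and using $K^\star\le b$, we get

$$\sum_n\phi(n)\le\frac{y_0+b+7v/\varepsilon^2}{K^\star}.$$

Substitute this into (6). The leading factor is $(1+6\varepsilon)(1+7\varepsilon)/(1-2\varepsilon)\le1+16\varepsilon$, and the remaining terms in the numerator total at most $3R$. □

### B.4 The sharp oracle inequality

Fix $\theta=\theta_c+\delta$ with $\delta>0$ and $\max_ja_j\delta\le b$. Put $\omega=e^b$, so that $\omega^2\le1/(2\varepsilon)$. For $u\in[0,1]$, write $Q_u=P_{\theta_c+u\delta}$.

These laws form an exponential family with item statistics $\delta a_jY_j$. Let $V_j(u)$ be the variance of that statistic, and let $D_j(u,u')$ be the item's relative entropy from $Q_u$ to $Q_{u'}$. Since $|(\log\sigma')'|\le1$,

$$\omega^{-1}\delta^2I_j\le V_j(u)\le\omega\delta^2I_j,\qquad D_j(u,u')=\int_u^{u'}(u'-x)V_j(x)\,dx.\tag{11}$$

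**Lemma B.5 (Adaptive strong converse).** *Suppose $\sum_{j\in A}D_j(u,u')\le D$ whenever $|A|\le n$. For every event $B$ determined by a random seed and at most $n$ adaptively chosen responses, and every $t>0$,*

$$Q_u(B)\le e^{D+t}Q_{u'}(B)+2\omega^2D/t^2.$$

*Proof.* Under $Q_u$, the log-likelihood ratio is a predictable sum bounded by $D$ plus a martingale. By (11), item $j$ contributes conditional variance $(u-u')^2V_j(u)\le2\omega^2D_j(u,u')$. By Chebyshev's inequality, the log-likelihood ratio exceeds $D+t$ with probability at most $2\omega^2D/t^2$. Change measure on the complementary event. □

Write $h=\bar h_1$. Then $h\ge2R\ge1000\varepsilon^{-4}$. The argument of $\mathrm{OPT}$ in (8) is at least $(1+\varepsilon)h$, so it suffices to consider a competitor with

$$P_c(T<\infty)\le e^{-(1+\varepsilon)h}.$$

Applying Lemma B.5 with $u'=0$, $D=h$ and $t=\varepsilon h/2$ gives

$$\max_{|A|\le n}\sum_{j\in A}D_j(u,0)\le h\quad\Longrightarrow\quad Q_u(T\le n)\le e^{-\varepsilon h/2}+\frac4{\varepsilon^3h}\le\varepsilon.\tag{12}$$

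Let $\tau_g$ be the stopping time of the guard run alone.

**Lemma B.6 (Tail comparison).** *If $m<N$ is a power of two and $C_\theta(\lfloor\varepsilon m\rfloor)\ge h$, then*

$$P_\theta(\tau_g>m)\le\varepsilon^4P_\theta(T>\varepsilon m).$$

*Proof.* Put $n=\lfloor\varepsilon m\rfloor$. Let $S$ be the guard's first $m$ items, and let $V(u)$ and $D(u,u')$ be the sums of $V_j(u)$ and $D_j(u,u')$ over $S$.

By (11) and the ordering, the divergence of an item outside $S$ is at most $\omega^2$ times that of any item in $S$. If $|A|\le n$, then $|S\setminus A|\ge m-n\ge\omega^2n$. Comparing $A\setminus S$ with $S\setminus A$ gives

$$\sum_{j\in A}D_j(u,u')\le D(u,u')\qquad\text{for all }u,u'\in[0,1].\tag{13}$$

In particular, $D(1,0)\ge h$. Choose $0<w<u\le1$ with $D(w,0)=(1-\varepsilon)h$ and $D(u,0)=h$. Put $E=D(u,1)$.

We first bound the competitor's tail from below. By (12) and (13), $Q_u(T>n)\ge1-\varepsilon$. Lemma B.5 with $u'=1$ and $t=3\omega\sqrt E$ yields

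$$P_\theta(T>n)\ge\tfrac12\exp(-E-3\omega\sqrt E).\tag{14}$$

If $E=0$, then $u=1$ and (14) holds directly.

The guard's reference is $\vartheta_m=\theta_c+w\delta$. If (7) fails, the likelihood ratio of $Q_1$ to $Q_w$ on $S$ is at most $e^{-D(w,1)}$. Hence $P_\theta(\tau_g>m)\le e^{-D(w,1)}$.

It remains to compare the two exponents. By (11),

$$D(w,1)-E=(1-u)\int_w^uV(x)\,dx+D(w,u),$$

$$\varepsilon h=\int_w^uxV(x)\,dx\le u\int_w^uV(x)\,dx\le u(u-w)\,\omega V(0).$$

Also $u^2V(0)\le2\omega h$ and $(1-u)^2V(0)\ge2E/\omega$. The first term of $D(w,1)-E$ is therefore at least

$$\frac{1-u}{u}\,\varepsilon h\ge\frac{\varepsilon\sqrt{hE}}\omega\ge3\omega\sqrt E.$$

The second is at least

$$\frac{(u-w)^2V(0)}{2\omega}\ge\frac{\varepsilon^2h}{4\omega^4}\ge\varepsilon^4h.$$

Together with (14), this gives $P_\theta(\tau_g>m)\le2e^{-\varepsilon^4h}P_\theta(T>n)$. Finally, $\varepsilon^4h\ge18v\log(1/\varepsilon)$, so the prefactor is at most $\varepsilon^4$. □

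*Proof of Theorem 4.4.* **Validity.** Both component procedures read the same fixed response vector, so each has the law it would have if run alone. Algorithm 2 errs with probability at most $\alpha_\beta/2$ in direction $\beta$.

On the event (7), the likelihood ratio of $\vartheta_m$ to $\theta_c$ is at least $e^{(1-\varepsilon)h}$. Hence (7) has probability at most $e^{-(1-\varepsilon)h}$ at $\theta_c$. By monotonicity the same holds at every lower ability. There are at most $3\log(e+N)$ checkpoints, and $(1-\varepsilon)h\ge\ell_1+\mathrm{LL}(N)+R$. The guard's error is therefore at most $3e^{-R}\alpha_1\le\alpha_1/2$.

**The competitor's length.** Let $n_*$ be the first integer with $C_\theta(n_*)\ge h$, or $N$ if there is none. Applying (12) with $u=1$ and $n=n_*-1$ gives

$$\mu:=\mathbb E_\theta(T\wedge N)\ge(1-\varepsilon)n_*.$$

If $n_*=N$, the result follows from $\tau\wedge N\le N$. Assume from now on that $n_*<N$.

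**The length of Algorithm 3.** Let $\tau_s$ be the stopping time of the screened component run alone. The schedule gives

$$\tau\le\min\{(1+\varepsilon)\tau_s,\ (1+1/\varepsilon)\tau_g\}.$$

Since $h\ge\mathcal H_1(n_*)$ at the halved level, Proposition 4.2(i) applies at $n_*$. Let $G$ be the event it provides.

Let $m_0$ be the first power of two with $m_0\ge n_*/\varepsilon$. Summing over powers of two,

$$\tau_g\wedge N\le m_0+\sum_{m_0\le m<N}m\,\mathbf 1\{\tau_g>m\}.$$

By Lemma B.6, the sum has expectation at most

$$\varepsilon^4\,\mathbb E_\theta\sum_{m<N}m\,\mathbf 1\{m<T/\varepsilon\}\le2\varepsilon^3\mu.$$

Use the screened component on $G$ and the guard on $G^c$. Since $m_0\le2n_*/\varepsilon$,

$$\begin{aligned}\mathbb E_\theta(\tau\wedge N)&\le(1+\varepsilon)(1+6\varepsilon)n_*+(1+1/\varepsilon)\big(3\varepsilon^3m_0+2\varepsilon^3\mu\big)\\&\le(1+\varepsilon)\Big[\frac{1+12\varepsilon}{1-\varepsilon}+2\varepsilon^2\Big]\mu\ \le\ (1+15\varepsilon)\mu.\end{aligned}$$

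Take the infimum over competitors. □

### B.5 Multiscale lower bounds

*Proof of Theorem 5.1.* The events $B_i=\{n_{i-1}<\tau\le n_i\}$ are disjoint, so some $i$ has $P_c(B_i)\le\bar\alpha/m$.

Any $n_{i-1}$ items carry information at most $2\gamma^2$ at $\theta_i$. Change of measure and Pinsker's inequality give $P_{\theta_i}(\tau\le n_{i-1})\le1-q+\gamma$. Markov's inequality gives $P_{\theta_i}(\tau>n_i)\le\gamma$. Thus $P_{\theta_i}(B_i)\ge q-2\gamma$.

Concavity of $C_{\theta_i}$ and change of measure at $\tau\wedge n_i$ yield

$$C_{\theta_i}\big(\mathbb E_{\theta_i}(\tau\wedge N)\big)\ge\mathbb E_{\theta_i}C_{\theta_i}(\tau\wedge n_i)\ge\mathrm{kl}\big(P_{\theta_i}(B_i),P_c(B_i)\big).$$

Conclude with $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. □

*Proof of Corollary 5.2.* (i) Put $h=\log(1/\bar\alpha)+\log\log N$. We may assume that the supremum is below $h$. Fix $\gamma=A^{-g}$, where $g$ is an integer large enough that $2\gamma^2\le c_0$. Set

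$$d=\lceil\log_2(h/(2\gamma^2))\rceil,\qquad n_i=A^{(d+g)i},$$

and let $m$ be the largest index with $n_m<N$.

Since $\gamma n_i=A^dn_{i-1}$, the growth condition gives $C_{\theta^*}(\gamma n_i)\ge2^dc_0\ge h$. By continuity, some $\theta_i\in(\theta_c,\theta^*]$ has $C_{\theta_i}(\gamma n_i)=h$. The growth condition then gives $C_{\theta_i}(n_{i-1})\le2\gamma^2$. Our assumption on the supremum gives $\mathbb E_{\theta_i}(\tau\wedge N)\le\gamma n_i$. So Theorem 5.1 applies.

Because $\bar\alpha\ge1/N$, we have $d=O(\log\log N)$ and hence $\log(m/\bar\alpha)=(1-o(1))h$. Finally let $\gamma\downarrow0$.

(ii) We may assume that the limit superior is below 1. Fix $\gamma>0$. For large $m$, choose $\theta_i>\theta_c$ with $K^\star(\theta_i)=m^{-i}$ for $1\le i\le m$, and put $n_i=\lfloor2\gamma^2m^{i+1}\rfloor$.

Since $K^\star$ is nondecreasing and positive above the cutoff, these abilities tend to $\theta_c$ uniformly as $m\to\infty$. Hence eventually $\mathbb E_{\theta_i}\tau\le m^i\,\mathrm{LL}(m^m)\le\gamma n_i$. Also $C_{\theta_i}(n_{i-1})\le2\gamma^2$. Theorem 5.1 gives an $i$ with

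$$K^\star(\theta_i)\,\mathbb E_{\theta_i}\tau\ge(q-2\gamma)\log(m/\bar\alpha)-\log2,$$

while $\mathrm{LL}(1/K^\star(\theta_i))\le\mathrm{LL}(m^m)\sim\log m$. Let $m\to\infty$ and then $\gamma\downarrow0$. □

### B.6 The factor-4 obstruction

*Proof of Theorem 5.3.* **The bank.** For a large integer $M$, put $\pi_j=j/M^2$ for $1\le j\le M$. Take $M^3$ copies of each of $M$ item types, so that $N=M^4$. For $A\ge2$, set

$$\theta_i=\theta_c+\sum_{l=1}^iA^{-2l}\quad(0\le i\le M),\qquad p_j(\theta)=\sigma\big(\operatorname{logit}\pi_j+A^{2j+1}(\theta-\theta_j)\big).$$

At $\theta_i$, the shift in log odds is at most $-A$ if $i<j$, and lies in $[0,2/A]$ if $i\ge j$. Hence $p_j(\theta_i)\to\pi_j\mathbf 1\{j\le i\}$ as $A\to\infty$. Choose $A$ so that, for every $0\le i\le M$, the law of the whole response vector is within total variation distance $\zeta=\min(e^{-h},1/N)$ of its limit.

**The oracle.** At $\theta_i$ with $i\ge1$, administer type $i$ until the first correct response, and abstain if its copies run out. This procedure stops with probability at most $\zeta$ at the cutoff. For large $M$,

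$$\mathrm{OPT}_{\theta_i}(h)\le\pi_i^{-1}+M^4e^{-M}\le\pi_i^{-1}+1.$$

Therefore

$$M^{-2}\sum_{i=1}^M\mathrm{OPT}_{\theta_i}(h)\le(1+o(1))\log M.\tag{15}$$

**An arbitrary valid test.** Consider the seeds for which the test never certifies when all answers are wrong. By validity at the cutoff, they have probability at least $1-\bar\alpha-\zeta$. Fix such a seed. Let $j_1,\dots,j_N$ be the types requested along that path, extending the list arbitrarily after an abstention. Define

$$S_t(x)=\prod_{s\le t}\big(1-\pi_{j_s}\mathbf 1\{\pi_{j_s}\le x\}\big).$$

In the $i$th limit model, the mean length given this seed is at least $\sum_{t<N}S_t(\pi_i)$.

For $t\ge1$, put $t'=t/(1-1/M)$ and $y=2/t'$. Then

$$\int_0^\infty\frac{-\log S_t(x)}{x^2}\,dx=\sum_{s\le t}\frac{-\log(1-\pi_{j_s})}{\pi_{j_s}}\le t'.$$

For every $z\ge0$, we have $e^{-z}+z/u^2\ge g(u)$, where $g(u)=1$ for $u\le1$ and $g(u)=(1+2\log u)/u^2$ for $u>1$. The integral $G_U=\int_{1/U}^Ug(u)\,du$ tends to 4 as $U\to\infty$. Taking $z=-\log S_t(x)$ and $u=x/y$, and integrating, gives

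$$\int_{y/U}^{yU}S_t(x)\,dx\ge yG_U-y^2t'=\frac{2G_U-4}{t'}.$$

Fix a large $U$. The interval $[y/U,yU]$ lies in $[M^{-2},M^{-1}]$ whenever $2UM\le t'\le2M^2/U$. The sum of $1/t'$ over these $t$ is $(1+o(1))\log M$. Since $S_t$ is constant on each $[\pi_i,\pi_{i+1})$,

$$M^{-2}\sum_{i=1}^M\sum_{t<N}S_t(\pi_i)\ge(2G_U-4-o(1))\log M.$$

Now average over seeds. Returning from the limit models to the 2PL bank changes each mean length by at most $N\zeta\le1$. Hence

$$M^{-2}\sum_{i=1}^M\mathbb E_{\theta_i}(\tau\wedge N)\ge\big((1-\bar\alpha)(2G_U-4)-o(1)\big)\log M.$$

The $o(1)$ terms depend on neither the test nor $h$. Choose $U$ and then $M$ large, and compare with (15). At least one $\theta_i$ satisfies the claimed inequality. □
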